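# GENERALIZED JACOBIANS AND CONSISTENT SMOOTHINGS OF THE SEMIDEFINITE FISCHER–BURMEISTER FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We parametrize, at every point, the B-subdifferential of the Fischer–Burmeister function $X+Y-\sqrt{X^2+Y^2}$ on real symmetric matrices, and show that it is the closure of the set of exposed points of Clarke's Jacobian. We then study the smoothings $X+Y-\sqrt{X^2+Y^2+\mu W}$. Such a smoothing is called consistent at a point if all limits of its Jacobians, as the argument tends to that point and $\mu\downarrow0$, lie in Clarke's Jacobian. The weight $W=I$ is consistent at every point. All positive definite weights are consistent at $(X,Y)$ if and only if the nullity of $X^2+Y^2$ exceeds its rank by at most two.

**Key words.** Fischer–Burmeister function, semidefinite cone, B-subdifferential, Clarke's Jacobian, Jacobian consistency

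**AMS subject classifications.** 49J52, 90C22, 90C33, 65K05

## 1. Introduction.

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices, and consider the program
$$\min\{f(x):\ h(x)=0,\ g(x)=X,\ X\succeq0\}\tag{1}$$
with twice continuously differentiable data. If $Y$ denotes the multiplier of the last constraint, the Karush–Kuhn–Tucker (KKT) conditions form a square system $E_{\rm FB}=0$. Its only nonsmooth equation is $\Phi_{\rm FB}(X,Y)=0$, where
$$\Phi_{\rm FB}(X,Y):=X+Y-C(X,Y),\qquad C(X,Y):=\sqrt{X^2+Y^2},$$
is the Fischer–Burmeister (FB) function. Semismooth Newton methods work with the B-subdifferential $\partial_BC$, the set of limits of Jacobians at points of differentiability, or with its convex hull, Clarke's Jacobian $\partial C$ [7].

Smoothing methods replace $C$ by
$$C_{\mu W}(X,Y):=\sqrt{X^2+Y^2+\mu W},\qquad \mu>0,$$
where $W\succ0$ is a fixed *weight*. Multiples of the identity are the usual choice [5, 9], and general weights occur in weighted complementarity problems [6, 14]. Let $\partial_WC(X,Y)$ be the set of all limits of Jacobians $\mathcal JC_{\mu_kW}(X^k,Y^k)$ with $(X^k,Y^k)\to(X,Y)$ and $\mu_k\downarrow0$. We call $W$ *consistent at* $(X,Y)$ if
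$$\partial_WC(X,Y)\subseteq\partial C(X,Y).\tag{2}$$
Letting $\mu_k$ decrease fast enough shows that $\partial_BC\subseteq\partial_WC$. Hence (2) says that the convex hull of $\partial_WC$ is exactly Clarke's Jacobian. This is the vector-valued form of gradient consistency [2, 3]. It is stronger than the pointwise property of [4], in which the argument does not move.

Bi, Pan, and Chen [1] proved that, at a local minimizer of (1) satisfying Robinson's constraint qualification, nonsingularity of $\partial E_{\rm FB}$ characterizes strong regularity. They reduce $\partial_BC(X,Y)$ to the B-subdifferential of a homogeneous function at the origin, a reduction also found by Zhang, Zhang, and Pang [15]. They do not compute the remaining set. Instead, they bound the norms of all the operators
$$\mathcal A(X,Y,Z)(G,H):=\mathcal L_Z^{-1}\big(\mathcal L_X(G)+\mathcal L_Y(H)\big),\qquad Z\succ0,\quad Z^2\succeq X^2+Y^2,\tag{3}$$
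where $\mathcal L_X(G):=XG+GX$. This family contains the Jacobians of $C$ and of every $C_{\mu W}$. For $n=1$ it is the unit disc, which is precisely $\partial C(0,0)$. This raises the question studied here: for matrices, do the operators (3) still belong to Clarke's Jacobian?

For the projection onto the semidefinite cone, Clarke's Jacobian was computed by Malick and Sendov [11]; see [10] for symmetric cones and [8] for spectral operators. Those results concern functions of a single matrix. For the smoothed FB function, pointwise consistency on second order cones was proved by Ogasawara and Narushima [12]. We know of no earlier result on (2) for general $n$, and of no description of $\partial_BC$ that is free of limits.

In this paper we give such a description at every point (Theorem 3.1), and show that the exposed points of $\partial C$ are dense in $\partial_BC$ (Theorem 3.2). We prove that $W=I$ is consistent everywhere (Theorem 4.1). The main result, Theorem 4.2, states that all weights are consistent at $(X,Y)$ if and only if
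$$\operatorname{nullity}(X^2+Y^2)\le\operatorname{rank}(X^2+Y^2)+2.$$
In particular, the family (3) lies in $\partial C(0,0)$ exactly when $n\le2$. We also show that the limits of smoothed Jacobians always lie in a dilate of Clarke's Jacobian by the factor two. At a KKT point where $\partial_BE_{\rm FB}$ is nonsingular, they give nonsingular Newton matrices.

Matrices carry the Frobenius inner product and norm, and $\|\cdot\|_2$ denotes the norm of a linear operator. We write $[A;B]$ for $A$ stacked on $B$, and $x\vee y:=xy^T+yx^T$ for vectors $x,y$. If $x$ and $y$ are nonzero, the range of $x\vee y$ is $\operatorname{span}\{x,y\}$. Results are stated for $C$. They carry over to $\Phi_{\rm FB}$ and $E_{\rm FB}$, whose generalized Jacobians are injective affine images of those of $C$.

## 2. Preliminary results.

We use the formula for $\mathcal A(X,Y,Z)$ in (3) for every $Z\succ0$. The following facts are Propositions 2.1 and 2.2 and Corollary 3.1 of [1].

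**LEMMA 2.1.** *Let $X,Y\in\mathbb S^n$.*

(a) *If $Z\succ0$ and $Z^2\succeq X^2+Y^2$, then $\mathcal L_Z^2\succeq\mathcal L_X^2+\mathcal L_Y^2$ and $\|\mathcal A(X,Y,Z)\|_2\le1$.*

(b) *$C$ is differentiable at $(X,Y)$ exactly when $C(X,Y)\succ0$, and then $\mathcal JC(X,Y)=\mathcal A(X,Y,C(X,Y))$.*

Differentiating $C_{\mu W}^2$ gives, in the same way, $\mathcal JC_{\mu W}(X,Y)=\mathcal A(X,Y,C_{\mu W}(X,Y))$. The next lemma allows relative perturbations of $Z$, however ill conditioned $Z$ is.

**LEMMA 2.2.** *If $D_k,Z_k\succ0$ and $D_k^{-1}Z_k^2D_k^{-1}\to I$, then $\mathcal L_{Z_k}^{-1}\mathcal L_{D_k}$ tends to the identity.*

*Proof.* There are $\delta_k\to0$ with $(1-\delta_k)^2D_k^2\preceq Z_k^2\preceq(1+\delta_k)^2D_k^2$. By Lemma 2.1(a), the same inequalities hold between $\mathcal L_{D_k}^2$ and $\mathcal L_{Z_k}^2$. Thus $\mathcal M_k:=\mathcal L_{Z_k}^{-1}\mathcal L_{D_k}$ satisfies $\mathcal M_k\mathcal M_k^*\to\mathcal I$. As a product of two positive definite operators, $\mathcal M_k$ has positive eigenvalues. Every cluster point is therefore orthogonal with nonnegative spectrum, and so equals $\mathcal I$. ∎

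Limits of the operators (3) will be described by the following data.

**DEFINITION 2.1.** *A* frame *consists of*

(a) *an ordered orthogonal decomposition $\mathbb R^n=\mathbb E_1\oplus\cdots\oplus\mathbb E_m$ into nonzero subspaces, called* levels;

(b) *block upper triangular matrices $A,B$ such that $Q:=[A;B]$ satisfies $Q^TQ\preceq I$;*

(c) *positive definite matrices $Z_i$ on $\mathbb E_i$ such that $A_{ii}Z_i$ and $B_{ii}Z_i$ are symmetric.*

*Its* defect *is $I-Q^TQ$, and it is* isometric *if the defect is zero. Its* operator *$\mathcal T:\mathbb S^n\times\mathbb S^n\to\mathbb S^n$ is given, with $M:=A^TG+B^TH$, by*
$$\mathcal T(G,H)_{ij}=M_{ij}\quad(i<j),\qquad \mathcal T(G,H)_{ii}=\mathcal L_{Z_i}^{-1}\big(Z_iM_{ii}+M_{ii}^TZ_i\big).\tag{4}$$

Choose an orthonormal basis $\{\eta_a\}$ of eigenvectors of the $Z_i$, with eigenvalues $z_a$. Put $t_{ab}=z_a/(z_a+z_b)$ if $\eta_a$ and $\eta_b$ lie in the same level. Otherwise put $t_{ab}=1$ if $\eta_a$ lies in the earlier level and $t_{ab}=0$ if it lies in the later one. Let $\tau(M)$ be the matrix with entries $t_{ab}M_{ab}$ in this basis. Then $t_{ab}+t_{ba}=1$ and
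$$\mathcal T(G,H)=\tau(M)+\tau(M)^T.\tag{5}$$
For any $Z\succ0$, the operator $\mathcal A(X,Y,Z)$ has the form (5), with a single level and $Q=[X;Y]Z^{-1}$. The right side of (5) is continuous in $Q$, the basis, and the numbers $t_{ab}$.

For nonzero vectors, we write $x\triangleright y$ if every level in which $x$ has a nonzero component is earlier than every level in which $y$ has one. This relation is transitive.

**LEMMA 2.3.** *Every frame has the following properties.*

(a) *$\langle S,\mathcal T(G,H)\rangle=2\langle\tau(S),M\rangle$ for $S\in\mathbb S^n$, and $\operatorname{tr}\mathcal T(G,H)=\langle Q,[G;H]\rangle$.*

(b) *If $x\triangleright y$, then $y^TAx=y^TBx=0$.*

(c) *If $x,y$ are orthonormal, then $\omega(x,y):=x^T\tau(x\vee y)y\ge0$, with equality if and only if $y\triangleright x$.*

*Proof.* Part (a) follows from (5) and $t_{aa}=1/2$, and part (b) from triangularity. For (c), we have
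$$\omega(x,y)=\sum_{a,b}t_{ab}x_a^2y_b^2+\sum_{a,b}t_{ab}x_ay_ax_by_b .$$
The second sum equals $\frac12(x^Ty)^2=0$, and the first vanishes exactly when $y\triangleright x$. ∎

## 3. B-subdifferential and exposed points.

Fix $(X,Y)$, and let $\mathcal R$ and $\mathcal N$ be the range and null space of $C(X,Y)$. Both $X$ and $Y$ vanish on $\mathcal N$. As in [1], the subscripts $\kappa$ and $\beta$ indicate blocks belonging to $\mathcal R$ and $\mathcal N$, whose dimensions are $|\kappa|$ and $|\beta|$. If $|\beta|=0$, all the sets of Jacobians considered below reduce to $\{\mathcal JC(X,Y)\}$. We therefore assume $|\beta|\ge1$ in the proofs.

When $(X,Y)\ne(0,0)$, a frame is *based at* $(X,Y)$ if
$$\mathbb E_1=\mathcal R,\qquad Z_1=C(X,Y)_{\kappa\kappa},\qquad A_{11}Z_1=X_{\kappa\kappa},\qquad B_{11}Z_1=Y_{\kappa\kappa}.$$
Every frame is regarded as based at $(0,0)$. For a frame based at $(X,Y)$, the matrix $Q$ is isometric on $\mathcal R$, and $\mathcal R\times\mathcal R$ is the orthogonal sum of $Q\mathcal R$ and
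$$\Xi:=\{[\xi';\xi'']\in\mathcal R\times\mathcal R:\ X\xi'+Y\xi''=0\},\qquad\dim\Xi=|\kappa|.$$
The defect is positive semidefinite with zero $\kappa\kappa$ block, so it vanishes on $\mathcal R$. Consequently $Q\mathcal N\perp Q\mathcal R$.

Let $\mathbb D$ be the space of linear maps $K=[U;V]|_{\mathcal N}$, where $U,V\in\mathbb S^n$, $U_{\kappa\kappa}=V_{\kappa\kappa}=0$, and $[U_{\kappa\beta};V_{\kappa\beta}]$ maps $\mathcal N$ into $\Xi$. Let $K\in\mathbb D$, and let $Z$ be positive definite on $\mathcal N$ with $Z^2\succeq K^TK$. These data define a frame based at $(X,Y)$ in which $\mathcal N$ is a single level, carrying the matrix $Z$, and $Q|_{\mathcal N}=KZ^{-1}$. We denote its operator by $\mathcal T_{K,Z}$.

This frame is isometric exactly when $Z=|K|:=(K^TK)^{1/2}$. The operator $\mathcal T_{K,Z}$ is affine in $K$, and is unchanged when $K$ and $Z$ are multiplied by the same positive number.

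**LEMMA 3.1.** *Let $(X^k,Y^k)\to(X,Y)$, $Z^k\succ0$, and $(Z^k)^2=(X^k)^2+(Y^k)^2+W^k$, where $W^k\succeq0$ and $W^k\to0$. Then every cluster point of $\mathcal A(X^k,Y^k,Z^k)$ is the operator of a frame based at $(X,Y)$. The frame can be taken isometric if all $W^k=0$.*

*Proof.* The matrices $Q^k=[A^k;B^k]:=[X^k;Y^k](Z^k)^{-1}$ are contractions, and isometries if $W^k=0$. Let $z_1^k\ge\cdots\ge z_n^k$ be the eigenvalues of $Z^k$. Pass to a subsequence along which $Q^k$, an orthonormal eigenbasis, and all ratios $z_b^k/z_a^k$ with $a\le b$ converge. Put two indices in the same level if their ratio has a positive limit, and order the levels by decreasing size of the eigenvalues.

In the eigenbasis, symmetry of $X^k$ reads $A^k_{ab}z_b^k=A^k_{ba}z_a^k$, and likewise for $B^k$. Hence the limits $A,B$ are block upper triangular. Divide the eigenvalues in the $i$th level by the largest of them, and let $Z_i$ be the limiting diagonal matrix. The same identity shows that $A_{ii}Z_i$ and $B_{ii}Z_i$ are symmetric. Since $z_a^k/(z_a^k+z_b^k)\to t_{ab}$, the operators converge to (5).

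Finally, $Z^k\to C(X,Y)$. If this limit is nonzero, the first level is $\mathcal R$, and rescaling $Z_1$ makes the frame based at $(X,Y)$. ∎

**LEMMA 3.2.** *The operator $\mathcal T$ of a frame based at $(X,Y)$ is a limit of operators $\mathcal T_{K,Z}$ for which $Z^2-K^TK$ has the same rank as the defect of the frame.*

*Proof.* Let $\Delta$ be the defect, regarded as a matrix on $\mathcal N$. For $\varepsilon>0$, let $D_\varepsilon$ be the direct sum of the matrices $\varepsilon^jZ_j$ over the levels in $\mathcal N$. Define symmetric matrices $U_\varepsilon,V_\varepsilon$ with zero $\kappa\kappa$ blocks by
$$(U_\varepsilon)_{ij}=\varepsilon^jA_{ij}Z_j,\qquad(V_\varepsilon)_{ij}=\varepsilon^jB_{ij}Z_j\qquad(i\le j,\ \mathbb E_j\subseteq\mathcal N).$$
Since $Q\mathcal N\perp Q\mathcal R$, the map $K_\varepsilon=[U_\varepsilon;V_\varepsilon]|_{\mathcal N}$ belongs to $\mathbb D$. The blocks of $K_\varepsilon D_\varepsilon^{-1}$ with $i\le j$ are those of $Q$, and the others are $O(\varepsilon)$. Thus $K_\varepsilon D_\varepsilon^{-1}\to Q|_{\mathcal N}$, and
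$$Z_\varepsilon:=(K_\varepsilon^TK_\varepsilon+D_\varepsilon\Delta D_\varepsilon)^{1/2}\quad\text{satisfies}\quad D_\varepsilon^{-1}Z_\varepsilon^2D_\varepsilon^{-1}\to I.$$

The matrices $\mathcal T_{K_\varepsilon,Z_\varepsilon}(G,H)$ and $\mathcal T(G,H)$ agree outside the $\beta\beta$ block. With $M_\varepsilon:=(K_\varepsilon D_\varepsilon^{-1})^T[G;H]|_{\mathcal N}$, the $\beta\beta$ block of the first is
$$\big(\mathcal L_{Z_\varepsilon}^{-1}\mathcal L_{D_\varepsilon}\big)\,\mathcal L_{D_\varepsilon}^{-1}\big(D_\varepsilon M_\varepsilon+M_\varepsilon^TD_\varepsilon\big).$$
By Lemma 2.2 and the continuity of (5), this tends to $\mathcal T(G,H)_{\beta\beta}$. ∎

**LEMMA 3.3.** *Let $K=[U;V]|_{\mathcal N}\in\mathbb D$ and $W\succeq0$, and suppose that $Z:=(K^TK+W_{\beta\beta})^{1/2}\succ0$. Then $C_{s^2W}$ is differentiable at $(X+sU,Y+sV)$ for small $s>0$, and its Jacobian there tends to $\mathcal T_{K,Z}$ as $s\downarrow0$.*

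*Proof.* Put $D_s=C(X,Y)_{\kappa\kappa}\oplus sZ$. Then $[X+sU;Y+sV]D_s^{-1}$ tends to the matrix $Q$ of the frame defining $\mathcal T_{K,Z}$. By (5),
$$\mathcal A(X+sU,Y+sV,D_s)\to\mathcal T_{K,Z}.$$
Moreover,
$$D_s^{-1}\,C_{s^2W}(X+sU,Y+sV)^2\,D_s^{-1}\ \to\ Q^TQ+\big(0\oplus Z^{-1}W_{\beta\beta}Z^{-1}\big)=I.$$
The square root is therefore positive definite for small $s$, and Lemma 2.2 gives the result. ∎

**THEOREM 3.1.** *For all $X,Y\in\mathbb S^n$, the set $\partial_BC(X,Y)$ consists exactly of the operators* (4) *of the isometric frames based at $(X,Y)$. The operators $\mathcal T_{K,|K|}$ with $K\in\mathbb D$ injective are dense in it.*

*Proof.* By Lemmas 2.1(b) and 3.1, every element of $\partial_BC(X,Y)$ is the operator of such a frame. By Lemma 3.2, the operator of such a frame is a limit of operators $\mathcal T_{K,|K|}$. By Lemma 3.3 with $W=0$, these belong to the closed set $\partial_BC(X,Y)$. ∎

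For $n=1$, the B-subdifferential at the origin is a circle, and so can be recovered from its convex hull. This property persists in every dimension.

**THEOREM 3.2.** *For all $X,Y\in\mathbb S^n$, the set $\partial_BC(X,Y)$ is the closure of the set of exposed points of $\partial C(X,Y)$.*

*Proof.* Exposed points of $\partial C(X,Y)$ belong to the closed set $\partial_BC(X,Y)$, so only density needs proof. Let $K=[U;V]|_{\mathcal N}\in\mathbb D$ be injective, and put $Z=|K|$. Call $K$ *irreducible* if $A_0=U_{\beta\beta}Z^{-1}$ and $B_0=V_{\beta\beta}Z^{-1}$, together with $I$, generate the full matrix algebra on $\mathcal N$.

We first show that $\mathcal T_{K,Z}$ is exposed when $K$ is irreducible. For any isometric frame based at $(X,Y)$, Lemma 2.3(a) and $Q\mathcal R\subseteq\mathcal R\times\mathcal R$ give
$$\operatorname{tr}\mathcal T(U,V)=\langle Q|_{\mathcal N},K\rangle\le\operatorname{tr}Z.$$
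Evaluating in an eigenbasis of $Z$ shows that equality holds exactly when $Q|_{\mathcal N}=KZ^{-1}$. In that case, the first level inside $\mathcal N$ is invariant under $A_0$ and $B_0$, so it is all of $\mathcal N$. Let $Z'$ be its matrix. From $A_0Z=ZA_0^T$ and $A_0Z'=Z'A_0^T$, we see that $Z'Z^{-1}$ commutes with $A_0$, and similarly with $B_0$. Hence $Z'$ is a multiple of $Z$, and $\mathcal T=\mathcal T_{K,Z}$.

By Theorem 3.1, it remains to show that the irreducible $K$ are dense. Put $b=|\beta|$. For a fixed nonzero $x\in\mathcal N$, the equation $Kx=0$ imposes $2b+|\kappa|$ independent linear conditions on $\mathbb D$. The noninjective $K$ thus form an algebraic set of codimension at least $b+|\kappa|+1\ge2$, whose complement is connected. On this complement, the determinant testing the linear independence of $b^2$ given words in $A_0,B_0$ is analytic. It therefore suffices to find one irreducible $K$.

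Take $U=\operatorname{diag}(1,\dots,b)$ and $V=yy^T$ on $\mathcal N$, where $y=(1,\dots,1)^T$. Then $Z^2=U^2+b\,yy^T$. The pair $(A_0,B_0)$ is similar to $(\widetilde U,\widetilde y\widetilde y^T)$, where $\widetilde U=Z^{-1/2}UZ^{-1/2}$ and $\widetilde y=Z^{-1/2}y$. This pair generates the full algebra if $\widetilde y$ is cyclic for $\widetilde U$.

If it is not, there is $w\ne0$ with $y^Tw=0$ and $Uw=\lambda Zw$ for some $\lambda>0$. Since $\|Zw\|=\|Uw\|$, we have $\lambda=1$, so $L:=\ker(Z-U)\ne\{0\}$. Every $x\in L$ satisfies $\|Zx\|=\|Ux\|$, and hence $y^Tx=0$. The identity
$$Z(Z-U)+(Z-U)U=b\,yy^T$$
then shows that $UL\subseteq L$. Thus $L$ contains a coordinate vector, contradicting $L\perp y$. ∎

## 4. Consistency conditions.

We begin with the standard smoothing. Its Jacobian turns out to be an exact average of Jacobians of $C$.

**THEOREM 4.1.** *For all $X,Y\in\mathbb S^n$ and $\mu>0$, there is a random symmetric matrix $\widetilde X$, taking at most $2^n$ values, such that*
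$$\mathcal JC_{\mu I}(X,Y)=\mathbf E\,\mathcal JC(\widetilde X,Y),\qquad\mathbf E\|\widetilde X-X\|^2=n\mu.\tag{6}$$
*Consequently, the weight $W=I$ is consistent at every point.*

*Proof.* Let $X=\sum_i\lambda_ix_ix_i^T$ be a spectral decomposition, and put $\rho_i=(\lambda_i^2+\mu)^{1/2}$. Take random signs $\sigma_i$ with $\mathbf E\sigma_i=\lambda_i/\rho_i$, and set $\widetilde X=\sum_i\sigma_i\rho_ix_ix_i^T$. Then
$$\mathbf E\widetilde X=X,\qquad \widetilde X^2=X^2+\mu I.$$
Thus $C(\widetilde X,Y)=C_{\mu I}(X,Y)$ for every outcome. Since $\mathcal A(X,Y,Z)$ is linear in $(X,Y)$, we obtain (6).

Now let $(X^k,Y^k)\to(X,Y)$ and $\mu_k\downarrow0$. By (6) and convexity,
$$\operatorname{dist}\big(\mathcal JC_{\mu_kI}(X^k,Y^k),\partial C(X,Y)\big)\le\mathbf E\operatorname{dist}\big(\mathcal JC(\widetilde X^k,Y^k),\partial C(X,Y)\big).$$
The integrand is bounded by Lemma 2.1. It tends to zero in probability, because $\widetilde X^k\to X$ in probability. The right side therefore tends to zero. ∎

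This argument uses the fact that the weight commutes with $X$. For other weights, we use a dimension count of the kind familiar from rank bounds in semidefinite programming [13].

**PROPOSITION 4.1.** *If $|\beta|\le|\kappa|+2$, then every operator $\mathcal T_{K,Z}$ belongs to $\partial C(X,Y)$.*

*Proof.* Fix $Z$. The set $\{K\in\mathbb D:K^TK\preceq Z^2\}$ is compact and convex, and $\mathcal T_{K,Z}$ is affine in $K$. By Theorem 3.1, it suffices to show that its extreme points satisfy $K^TK=Z^2$.

Suppose that $\Delta:=Z^2-K^TK\ne0$, and choose a nonzero $w$ in the range of $\Delta$. The space
$$\Xi\oplus\operatorname{span}\{[w;0],[0;w]\}$$
has dimension $|\kappa|+2>|\beta|-1\ge\dim\ker\Delta$. It therefore contains a vector $y\ne0$ orthogonal to $K(\ker\Delta)$. Then $yw^T\in\mathbb D$, the vector $K^Ty$ lies in the range of $\Delta$, and
$$Z^2-(K+s\,yw^T)^T(K+s\,yw^T)=\Delta-s\,(K^Ty)\vee w-s^2\|y\|^2ww^T\succeq0$$
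for all small $|s|$. Hence $K$ is not extreme. ∎

Failure of this count does not by itself prove inconsistency, since Clarke's Jacobian also contains averages over different $Z$ and different levels. To control these, we need a case of equality in the bound $\|\mathcal T\|_2\le1$. Its proof is in the appendix.

**LEMMA 4.1.** *Let $e,v,x$ be orthonormal, and let the operator of an isometric frame satisfy $\mathcal T(e\vee x,0)=v\vee x$. Then one of the following holds:*

(i) *$v\triangleright x$ and $Av=e$;*

(ii) *$e^TBx+x^TBe<1$, and $e\triangleright v$ is false.*

Suppose now that $|\beta|\ge|\kappa|+3$, and put $r=|\kappa|$. Choose an orthonormal basis
$$e,\ v,\ u,\ d_1,\dots,d_r,\ w_1,\dots,w_l\qquad(l\ge0)$$
of $\mathcal N$, and an orthonormal basis $\xi_1,\dots,\xi_r$ of $\Xi$. Consider the frame based at $(X,Y)$ whose levels in $\mathcal N$ are, in order,
$$\mathbb Re,\qquad\operatorname{span}\{v,d_1,\dots,d_r\},\qquad\operatorname{span}\{u,w_1,\dots,w_l\},$$
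each carrying the identity matrix, and for which
$$Qe=0,\quad Qv=[e;0],\quad Qd_j=\xi_j,\quad Qu=[0;e],\quad Qw_i=[w_i;0].\tag{7}$$
Its defect is $ee^T$. Denote its operator by $\mathcal T^\circ$. The other columns of $Q$ occupy every direction that triangularity allows for $Qe$. We show that averaging cannot remove this obstruction.

**PROPOSITION 4.2.** *If $|\beta|\ge|\kappa|+3$, then $\mathcal T^\circ\notin\partial C(X,Y)$.*

*Proof.* Otherwise, by Theorem 3.1, $\mathcal T^\circ$ is a convex combination, with positive coefficients, of the operators of finitely many isometric frames based at $(X,Y)$. Call these frames the *components*. If a linear inequality holds for all components and is an equality for $\mathcal T^\circ$, then it is an equality for all components. We use this repeatedly.

*Step 1.* Let $x\in\{u,w_1,\dots,w_l\}$. For the frame (7) and the argument $(e\vee x,0)$, we have $M=vx^T+(A^Tx)e^T$, where $A^Tx$ is $0$ or $x$. Thus $\tau(M)=vx^T$, and $\mathcal T^\circ(e\vee x,0)=v\vee x$. The component operators have norm at most one, and $\|e\vee x\|=\|v\vee x\|$. By strict convexity of the Frobenius ball, every component satisfies
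$$\mathcal T(e\vee x,0)=v\vee x\qquad(x=u,w_1,\dots,w_l).\tag{8}$$

*Step 2.* The functional
$$\operatorname{tr}\mathcal T(0,e\vee u)=e^TBu+u^TBe$$
equals $1$ at $\mathcal T^\circ$. Apply Lemma 4.1 to a component, with $x=u$. In case (ii), the value is less than $1$. In case (i), $e=Av$ and triangularity give $e\triangleright u$, so the value is $e^TBu\le1$. Every component is therefore in case (i) and has $Bu=e$. Hence
$$Qv=[e;0],\qquad Qu=[0;e].$$

*Step 3.* For $\xi=[\xi';\xi'']\in\Xi$ and $x\in\mathcal N$, write $\xi\vee x$ for the pair $(\xi'\vee x,\xi''\vee x)$. Since $A$ and $B$ preserve $\mathcal R$, we have
$$\operatorname{tr}\mathcal T(\xi_j\vee d_j)=\xi_j^TQd_j\le1,$$
with equality at $\mathcal T^\circ$. Thus $Qd_j=\xi_j$ in every component.

*Step 4.* We now have $A^Te=v$ and $Q^T\xi_j=d_j$, both in the components and in (7). For the argument $(ee^T,0)$ this gives $M=ve^T$, and for $\xi_j\vee e$ it gives $M_{\beta\beta}=d_je^T$. By Lemma 2.3(a),
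$$\langle v\vee e,\mathcal T(ee^T,0)\rangle=2\omega(v,e),\qquad\langle d_j\vee e,\mathcal T(\xi_j\vee e)\rangle=2\omega(d_j,e).$$
By Lemma 2.3(c), these quantities are nonnegative for the components and zero for $\mathcal T^\circ$. Hence $e\triangleright v$ and $e\triangleright d_j$ in every component.

*Step 5.* Fix a component. Since $e\triangleright v$, case (ii) of Lemma 4.1 is excluded for every $x$ in (8). Thus $e\triangleright v\triangleright x$ for these $x$. By Lemma 2.3(b),
$$Qe\in(\mathcal R\oplus\mathbb Re)\times(\mathcal R\oplus\mathbb Re).$$
By Steps 2 and 3, this space is spanned by $Q\mathcal R$, the $Qd_j$, $Qv$, and $Qu$. As $Q$ is an isometry, $Qe$ is a unit vector orthogonal to all of them, which is a contradiction. ∎

We can now prove the main result.

**THEOREM 4.2.** *Let $X,Y\in\mathbb S^n$, and let $|\kappa|$ and $|\beta|$ be the rank and nullity of $X^2+Y^2$. The following are equivalent:*

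(a) *$|\beta|\le|\kappa|+2$.*

(b) *The operator of every frame based at $(X,Y)$ belongs to $\partial C(X,Y)$.*

(c) *Every weight $W\succ0$ is consistent at $(X,Y)$.*

*If* (a) *fails, there is $\delta>0$ such that $W\succ0$ is inconsistent at $(X,Y)$ whenever the two largest eigenvalues of $W_{\beta\beta}$ satisfy $\lambda_2\le\delta\lambda_1$.*

*Proof.* Since $\partial C(X,Y)$ is closed, Proposition 4.1 and Lemma 3.2 give (a) ⇒ (b). Lemma 3.1 gives (b) ⇒ (c). It remains to prove the last assertion, which yields (c) ⇒ (a).

Let $e\in\mathcal N$ be any unit vector, and apply the construction of Lemma 3.2 to the frame (7). Since $\mathbb Re$ is a level, $D_\varepsilon\Delta D_\varepsilon$ is a positive multiple of $ee^T$. By Proposition 4.2, a small $\varepsilon$ and a rescaling give $K\in\mathbb D$ such that
$$Z=(K^TK+ee^T)^{1/2}\succ0,\qquad\mathcal T_{K,Z}\notin\partial C(X,Y).$$
By continuity, this remains true when $ee^T$ is replaced by any sufficiently close $W_{\beta\beta}$. Lemma 3.3 shows that the resulting operator lies in $\partial_WC(X,Y)$, so $W$ is inconsistent. The rank-one projections form a compact set, and $\partial_WC$ is unchanged by positive scaling of $W$. This gives a uniform $\delta$. ∎

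At the origin, the operators $\mathcal T_{K,Z}$ are exactly the operators (3). The question in the introduction thus has the following answer.

**COROLLARY 4.1.** *The family* (3) *is contained in $\partial C(0,0)$ if and only if $n\le2$.*

For example, take
$$X=\varepsilon\begin{bmatrix}0&1&0\\1&0&0\\0&0&0\end{bmatrix},\qquad Y=\varepsilon^2\begin{bmatrix}0&0&1\\0&0&0\\1&0&0\end{bmatrix},\qquad Z=\operatorname{diag}(1,\varepsilon,\varepsilon^2).$$
By (5), $\mathcal A(X,Y,Z)\to\mathcal T^\circ$ as $\varepsilon\downarrow0$. For all small $\varepsilon>0$, we therefore have $Z^2\succeq X^2+Y^2$ and $\mathcal A(X,Y,Z)\notin\partial C(0,0)$.

The extent of the inconsistency has a bound independent of the dimension and the weight. Note that $\mathcal T^c:=\mathcal T_{0,Z}$ does not depend on $Z$.

**PROPOSITION 4.3.** *For all $X,Y\in\mathbb S^n$ and $W\succ0$, we have $\mathcal T^c\in\partial C(X,Y)$ and*
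$$\partial_WC(X,Y)-\mathcal T^c\ \subseteq\ 2\big(\partial C(X,Y)-\mathcal T^c\big).$$

*Proof.* Let $K^TK\preceq Z^2$, and write $K=K_1+K_2$, where $K_2$ retains only the block $V_{\beta\beta}$. Then $K^TK=K_1^TK_1+K_2^TK_2$. Filling the empty $V_{\beta\beta}$ block of $K_1$ with $\pm(Z^2-K_1^TK_1)^{1/2}$ gives two isometric frames, whose operators have average $\mathcal T_{K_1,Z}$. The same can be done with the empty $U_{\beta\beta}$ block of $K_2$. Hence
$$\tfrac12(\mathcal T_{K,Z}+\mathcal T^c)=\tfrac12(\mathcal T_{K_1,Z}+\mathcal T_{K_2,Z})\in\partial C(X,Y).$$
Taking $K=0$ gives the first claim, and Lemmas 3.1 and 3.2 give the second. ∎

*Remark* 4.1. Lemma 3.3 with $K=0$ shows that $\mathcal JC_{\mu W}(X,Y)\to\mathcal T^c$ as $\mu\downarrow0$. Pointwise consistency thus holds for every weight, and the failure in Theorem 4.2 appears only when the argument moves.

We close this section by returning to the KKT system. Let $E_{\mu W}$ be obtained from $E_{\rm FB}$ by replacing $C$ with $C_{\mu W}$.

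**THEOREM 4.3.** *Let $\bar z$ be a KKT point of* (1) *at which every element of $\partial_BE_{\rm FB}$ is nonsingular, and let $W\succ0$. Then $\mathcal JE_{\mu W}(z)$ is invertible, with uniformly bounded inverse, for all $z$ near $\bar z$ and all small $\mu>0$.*

By [1, Proposition 4.3], the hypothesis holds under the strong second order sufficient condition and constraint nondegeneracy.

*Proof.* Given $(X,Y)$ and $\mu>0$, put $Z=C_{\mu W}(X,Y)$, $R=((X+Y-Z)^2+\mu W)^{1/2}$, and
$$\widehat X=Z-Y+R,\qquad\widehat Y=Z-X+R,\qquad\widehat Z=2Z-X-Y+R\succ0.$$
Expanding gives $R^2=\mathcal L_{Z-X}(Z-Y)$, and hence $\widehat Z^2=\widehat X^2+\widehat Y^2$. Also, $\widehat Z-\widehat X=Z-X$ and $\widehat Z-\widehat Y=Z-Y$. With $\Sigma(G,H):=G+H$, the operators $\Sigma-\mathcal JC_{\mu W}(X,Y)$ and $\Sigma-\mathcal JC(\widehat X,\widehat Y)$ therefore have the same kernel.

If $\mu\downarrow0$ and $(X,Y)$ tends to the complementary pair $(\overline X,\overline Y)$ of $\bar z$, then $Z\to\overline X+\overline Y$. Thus $(\widehat X,\widehat Y)\to(\overline X,\overline Y)$ as well. Any limit $\Sigma-\mathcal T$ of either family is surjective, since
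$$\|(\Sigma-\mathcal T)(G,G)\|\ge(2-\sqrt2)\|G\|.$$
Kernels of surjective operators vary continuously. Each limit of $\mathcal JE_{\mu W}(z)$ consequently has the same kernel as some element of $\partial_BE_{\rm FB}(\bar z)$, and so is nonsingular. Compactness completes the proof. ∎

## 5. Conclusions.

We have computed the B-subdifferential of the semidefinite FB function and shown that Clarke's Jacobian determines it. The standard smoothing is consistent everywhere, whereas all weighted smoothings are consistent at a point exactly when $|\beta|\le|\kappa|+2$. Beyond this threshold, we have not determined the full set of consistent weights or the best constant in Proposition 4.3. Our counterexamples concern Jacobians as operators. Whether gradient consistency can also fail for a scalar function $\langle S,\Phi_{\rm FB}\rangle$ is not settled here.

## Appendix.

*The proof of Lemma* 4.1. Put $G=e\vee x$, $S=v\vee x$, and $N=\tau(S)$. Then $N$ is block upper triangular, $N+N^T=S$, and $N_{ii}=Z_iT_i$, where $T_i=\mathcal L_{Z_i}^{-1}(S_{ii})$ is symmetric. We write $y^i$ for the component of a vector $y$ in $\mathbb E_i$.

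*Step 1: Equality in the norm bound.* By Lemma 2.3(a), the adjoint of $\mathcal T(\cdot,0)$ sends $S$ to $AN+(AN)^T$. By Theorem 3.1 at the origin and Lemma 2.1, $\mathcal T(\cdot,0)$ is a contraction. It sends $G$ to $S$, and $\|G\|=\|S\|$. Therefore
$$AN+(AN)^T=G.\tag{9}$$

Let $X_i=A_{ii}Z_i$ and $P_i^\pm=Z_i\pm X_i$. Since $X_i^2=Z_iA_{ii}^TA_{ii}Z_i\preceq Z_i^2$, we have $P_i^\pm\succeq0$. Triangularity gives
$$0=\tfrac12\big(\|S\|^2-\|G\|^2\big)=\big(\|N\|^2-\|AN\|^2\big)+\sum_i\operatorname{tr}(P_i^-T_iP_i^+T_i).$$
The first term is $\|BN\|^2$, and the $i$th trace is $\|(P_i^-)^{1/2}T_i(P_i^+)^{1/2}\|^2$. Hence
$$BN=0,\qquad P_i^-T_iP_i^+=0\quad\text{for all }i.\tag{10}$$

*Step 2: The first level of $x$.* Let $j$ be the least index with $x^j\ne0$, and write $P^\pm,T$ for $P_j^\pm,T_j$. Put
$$D:=P^+P^-+P^-P^+=2(Z_j^2-X_j^2)\succeq0.$$
By (10), $P^+TDTP^+=0$. Thus $DTP^+=0$, which reduces to $P^-P^+TP^+=0$. Since also $P^+TP^-=0$ and $P^++P^-$ is invertible, we get $P^-P^+T=0$. Symmetrically, $P^+P^-T=0$.

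By (9), $(S\pm G)_{jj}=P^\pm T+TP^\pm$. With $p=v+e$ and $q=v-e$, it follows that
$$P^-(p^j\vee x^j)=0,\qquad P^+(q^j\vee x^j)=0.\tag{11}$$
We also have the identity
$$2(Z_jS_{jk}-X_jG_{jk})=P^-(p\vee x)_{jk}+P^+(q\vee x)_{jk}.\tag{12}$$
By (11), both sides vanish for $k=j$. We claim that they vanish for $k>j$ as well.

For $k\ge j$, the matrix $M=A^TG$ has blocks
$$M_{jk}=a(x^k)^T+A_{jj}^TG_{jk},\qquad a:=\sum_{i<j}A_{ij}^Te^i.$$
By (4), the $jj$ block of $\mathcal T(G,0)=S$ reads
$$\mathcal L_{Z_j}(S_{jj})=(Z_ja)\vee x^j+\mathcal L_{X_j}(G_{jj}).$$
Since $Z_jS_{jj}=X_jG_{jj}$, this gives $(Z_ja)\vee x^j=0$, and so $a=0$. For $k>j$, formula (4) now gives $S_{jk}=A_{jj}^TG_{jk}$, which proves the claim.

*Step 3: Proportionality.* Let a prime denote the component in $\mathbb E_j\oplus\cdots\oplus\mathbb E_m$. We show that $v'=\lambda e'$ for some real $\lambda$.

If $p^j\ne0$, then (11) gives $P^-p^j=P^-x^j=0$. Hence $P^+x^j=2Z_jx^j\ne0$, and (11) forces $q^j=0$. The vanishing of (12) then gives $P^+x^j(q^k)^T=0$ for $k>j$. Thus $q'=0$, that is, $v'=e'$. If $q^j\ne0$, the symmetric argument gives $v'=-e'$.

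If $p^j=q^j=0$, then $v^j=e^j=0$, and the vanishing of (12) reads $Z_jx^j(v^k)^T=X_jx^j(e^k)^T$ for $k>j$. Multiplying on the left by $(x^j)^T$ gives $v'=\lambda e'$ with
$$\lambda=\frac{(x^j)^TX_jx^j}{(x^j)^TZ_jx^j}.$$

*Step 4: The two alternatives.* If $v'=0$, then $v\triangleright x$ and $N=vx^T$. Equation (9) becomes $(Av)\vee x=e\vee x$, so $Av=e$. This is case (i).

Suppose that $v'\ne0$. Then $\lambda\ne0$, and $e$ and $v$ have nonzero components in a common level, so $e\triangleright v$ is false. Moreover $\|e'\|<1$, since otherwise $e=e'$ and $e^Tv=\lambda\ne0$. By triangularity, $x^TBy=x^TBy'$ for every $y$. From $BN=0$ we obtain
$$(Bv)\vee(Bx)=BSB^T=0,$$
so $Bx=0$ or $Bv=0$.

If $Bx=0$, then $e^TBx+x^TBe=x^TBe'\le\|e'\|<1$.

If $Bv=0$, then $x^TBe=\lambda^{-1}x^TBv=0$. Since $v\triangleright x$ is false, Lemma 2.3(c) gives $x^TNv>0$. But $Nv\in\ker B$, so $x$ is not orthogonal to $\ker B$. Hence $e^TBx\le\|Bx\|<1$.

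In both cases, (ii) holds. ∎
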